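# Matrix classification problems with bounded subdeterminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing P-, P₀-, R₀-, semimonotone, strictly semimonotone, column sufficient, and nondegenerate matrices is known to be co-**NP**-complete. We ask how much of this hardness survives for integer matrices with small minors. For P₀-, semimonotone, and R₀-matrices, we prove co-**NP**-completeness on network matrices, whose minors are all 0 or ±1. Strict semimonotonicity is decidable in polynomial time on network matrices, but is co-**NP**-complete when all minors are at most 4 in absolute value. Column sufficiency is co-**NP**-complete when all principal minors lie in {0, 1, 2, 4}. For P- and nondegenerate matrices of order $m$ with principal minors at most $d$ in absolute value, the Exponential Time Hypothesis excludes time $f(d)m^{o(d/\log d)}$, and this exponent is nearly attained on bordered triangular matrices. As a consequence of the first reduction, recognizing principally unimodular matrices (with no symmetry assumed) is co-**NP**-complete.

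**Key words.** P₀-, R₀-, semimonotone, column sufficient matrices – network matrices – principal unimodularity – disjoint paths – **NP**-completeness

## 1. Introduction

Uniqueness of solutions of a linear complementarity problem (LCP), and convexity or boundedness of its solution set, are governed by the class to which its matrix belongs [3]. Many of these classes are hard to recognize. Co-**NP**-completeness was proved by Chandrasekaran, Kabadi and Murty [2] for nondegenerate matrices, by Coxson [4] for P-matrices, and by Tseng [16] for P₀-, R₀-, semimonotone, strictly semimonotone, and column sufficient matrices. Recently, Ma, Végh and Vladu [9] showed that every class between P and P₀, including the sufficient matrices, is co-**NP**-hard to recognize.

These reductions give no constant bound on the minors. Tseng's matrices carry numerical data of a norm maximization or knapsack instance on their diagonal, and he passes from P to P₀ by replacing $M$ with $\nu M-I$, where $\nu$ is exponentially large. One might therefore hope for efficient tests when the minors are small, and above all when $M$ is totally unimodular, a property that can itself be tested in polynomial time [14, Ch. 20].

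We show that five of the seven problems remain hard under a constant bound, and three of them under the smallest possible one. For a square integer matrix $M$, let $\Delta(M)$ and $\delta(M)$ be the largest absolute values of, respectively, its minors and its principal minors. The empty minor equals 1. The results are as follows.

| Class | Network matrices | Larger minors |
|---|---|---|
| P₀, semimonotone, R₀ | co-**NP**-complete (Cors. 1, 3) | |
| strictly semimonotone | polynomial (Cor. 4) | co-**NP**-complete for $\Delta\le4$ (Cor. 4) |
| column sufficient, sufficient | not settled here | co-**NP**-complete for $\delta\le4$ (Cor. 5) |
| P, nondegenerate | polynomial (Sect. 5) | no time $f(d)m^{o(d/\log d)}$ for $\delta\le d$, under ETH (Cor. 6) |

Here ETH is the Exponential Time Hypothesis. A problem is called co-**NP**-complete *on a family* if it is in co-**NP** and its hardness is shown by a reduction whose outputs all lie in the family. For the classes above, membership in co-**NP** follows from [16].

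The main reduction is from the directed two disjoint paths problem. It also shows that principal unimodularity is co-**NP**-complete, in contrast to total unimodularity. Cunningham and Geelen [5] proved that this property characterizes integrality of the basic solutions of an LCP. The nearest earlier hardness result we know is that of Sumita, Kakimura and Makino [15], for total dual integrality of a given LCP. We also answer the question, raised after Thm. 1 of [16], of whether one matrix can serve in the reductions for both P- and strictly semimonotone matrices.

We write $x\circ y$ for the componentwise product, $\mathbf 1$ for a vector of ones, $\chi_T$ for the indicator of a set $T$, and $M_{JK}$ for the submatrix with rows $J$ and columns $K$. A square matrix $M$ is

- a *P-matrix*, a *P₀-matrix*, or *nondegenerate* if its principal minors are, respectively, positive, nonnegative, or nonzero;
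- *semimonotone* (*strictly semimonotone*) if every nonzero $u\ge0$ has an index $i$ with $u_i>0$ and $[Mu]_i\ge0$ ($[Mu]_i>0$);
- an *R₀-matrix* if $u\ge0$, $Mu\ge0$, $u\circ Mu=0$ imply $u=0$;
- *column sufficient* if $u\circ Mu\le0$ implies $u\circ Mu=0$, and *sufficient* if both $M$ and $M^T$ are column sufficient.

P₀-matrices are semimonotone, and both kinds of semimonotonicity are preserved by transposition [3, §§3.4, 3.9].

A *difference vector* has at most one entry 1, at most one entry −1, and all other entries 0. A *network matrix* is a matrix $X^{-1}Y$, where $X$ is nonsingular and the columns of $[X\ Y]$ are difference vectors. Thus $[X\ Y]$ is the node-arc incidence matrix of a digraph with one row deleted, and $X$ corresponds to a spanning tree. Both $[X\ Y]$ and $X^{-1}Y$ are totally unimodular. A network matrix can be recognized, and a digraph for it found, in polynomial time [14, §§19.3, 20.1].

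## 2. P₀- and semimonotone matrices

Fortune, Hopcroft and Wyllie [7] proved the following problem **NP**-complete.

2-PATHS
*Instance:* A digraph $G$ and distinct nodes $s_1,t_1,s_2,t_2$.
*Question:* Are there node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Let $V$ be the set of nodes other than $t_1,t_2$. Call the instance *normal* if no arc leaves $t_1$ or $t_2$, each $v\in V$ has exactly two leaving arcs $(v,a(v))$ and $(v,b(v))$, possibly parallel but not loops, and the arcs $(v,a(v))$ contain no directed cycle.

Any instance can be made normal in polynomial time. Delete the loops, the arcs leaving $t_1,t_2$, and the nodes that can reach neither $t_1$ nor $t_2$. (If $s_1$ or $s_2$ is deleted, output a fixed normal no-instance.) Replace each out-star with more than two arcs by a binary tree, and double each arc that is the only one leaving its tail. Finally, let $a(v)$ be a successor of $v$ on a shortest path to $\{t_1,t_2\}$.

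We will specify $M$ through a parametrization $u=Ap$, $Mu=Bp$.

**Lemma 1.** *Let $A,B$ be $m\times m$ matrices with $A$ nonsingular, and let $M:=BA^{-1}$.*

*(a) If $C_J$ takes its rows in $J$ from $B$ and its other rows from $A$, then $\det M_{JJ}=\det C_J/\det A$.*

*(b) Suppose all rows of $A$ and $B$ are difference vectors, except for $k$ rows of $B$ that are each a sum of two difference vectors. Then $M$ is integer and $\Delta(M)\le2^k$. If $k=0$, then $M^T$ is a network matrix.*

*Proof.* The matrix $C_JA^{-1}$ takes its rows in $J$ from $M$ and its other rows from $I$, which gives (a). In (b), $\det A=\pm1$. Each minor of $M$ is, up to sign, an $m\times m$ minor of
$$\begin{bmatrix}I\\M\end{bmatrix}=\begin{bmatrix}A\\B\end{bmatrix}A^{-1}.$$
By linearity in the exceptional rows, it is up to sign a sum of at most $2^k$ determinants whose rows are difference vectors. Each of these is 0 or ±1. The last claim is the definition of a network matrix. ∎

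**Theorem 1.** *Consider a normal instance of* 2-PATHS. *Let $V':=\{v':v\in V\}$ be a copy of $V$ and let $W:=V\cup V'\cup\{t_1\}$. Define $W\times W$ matrices $A,B$ by*
$$
\begin{aligned}
[Ap]_v&:=p_v-p_{v'}, & [Bp]_v&:=p_v-p_{b(v)} &&(v\in V),\\
[Ap]_{v'}&:=p_{a(v)}-p_{v'}, & [Bp]_{v'}&:=p_{b(v)}-p_{v'} &&(v\in V),\\
[Ap]_{t_1}&:=p_{t_1}, & [Bp]_{t_1}&:=p_{s_2}-p_{s_1},
\end{aligned}\tag{1}
$$
*where $p\in\Re^W$ and $p_{t_2}:=0$. Then $A$ is nonsingular, $M:=BA^{-1}$ is the transpose of a network matrix, and the following are equivalent:*

*(a) The two disjoint paths exist.*

*(b) $M$ is not semimonotone.*

*(c) $M$ is not a P₀-matrix.*

*Proof.* We first compute the principal minors, by the calculation that underlies the all minors matrix tree theorem [1]. Fix $J\subseteq W$. For $w\in\{v,v'\}\cap J$, put $\sigma(w):=b(v)$. For indices outside $J$, put $\sigma(v):=v'$ and $\sigma(v'):=a(v)$. Let $\bar C_J$ be $C_J$ with the rows in $V'$ negated. Row $w\in V\cup V'$ of $\bar C_J$ is then the linear form $p_w-p_{\sigma(w)}$.

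If $\sigma$ has a cycle, the rows on it sum to zero. Otherwise, the $\sigma$-path from each $w$ ends at $t_1$ or at $t_2$. Let $T$ consist of $t_1$ and the nodes whose path ends at $t_1$. The block of $\bar C_J$ indexed by $V\cup V'$ is unit triangular in a suitable order, and $\chi_T$ is the unique $p$ with $p_{t_1}=1$ on which the rows in $V\cup V'$ vanish. By the Schur complement formula, $\det\bar C_J$ is the value of row $t_1$ at $\chi_T$.

For $J=\emptyset$ there is no cycle, so $\det\bar C_\emptyset=1$ and $A$ is nonsingular. Lemma 1 now shows that $M^T$ is a network matrix and that
$$
\det M_{JJ}=\begin{cases}
0&\text{if $\sigma$ has a cycle},\\
1&\text{if $\sigma$ has no cycle and }t_1\notin J,\\
\chi_T(s_2)-\chi_T(s_1)&\text{if $\sigma$ has no cycle and }t_1\in J.
\end{cases}\tag{2}
$$

(a) ⇒ (b). Let $K$ be the set of nodes $v$ at which one of the two paths uses the arc $(v,b(v))$. Consider the linear system
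$$
p_{t_1}=1,\qquad p_v=\epsilon p_{a(v)}+(1-\epsilon)p_{b(v)}\ \ (v\in K),\qquad p_v=p_{a(v)}\ \ (v\in V\setminus K).\tag{3}
$$
For $\epsilon=0$, it equates the value at each $v\in V$ with the value at one successor. These successors form no cycle: a node on one of the paths follows that path, and any other node follows the arcs $(v,a(v))$ until it meets a path. So for $\epsilon=0$ the system is nonsingular, with $p_{s_1}=1$ and $p_{s_2}=0$. By continuity, for some $\epsilon\in(0,1)$ it has a solution with $p_{s_1}>p_{s_2}$.

Put $p_{v'}:=\min\{p_v,p_{a(v)}\}$ and $u:=Ap$. Then $u\ge0$, $u_{t_1}=1$, and $[Mu]_{t_1}=p_{s_2}-p_{s_1}<0$. If $u_v>0$, then $p_v>p_{a(v)}$, so (3) gives $p_v<p_{b(v)}$, that is, $[Mu]_v<0$. If $u_{v'}>0$, then $p_{v'}=p_v<p_{a(v)}$, so (3) gives $p_{b(v)}<p_{v'}$, that is, $[Mu]_{v'}<0$. Hence $M$ is not semimonotone.

(b) ⇒ (c). Every P₀-matrix is semimonotone.

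(c) ⇒ (a). If $\det M_{JJ}<0$, then by (2) the $\sigma$-paths from $s_1$ and $s_2$ end at $t_1$ and $t_2$, respectively. They are disjoint, since two $\sigma$-paths that meet have the same end. Omitting the nodes of $V'$ gives the required paths in $G$. ∎

Applying Thm. 1 and transposing, we obtain the following.

**Corollary 1.** *Recognizing P₀-matrices and recognizing semimonotone matrices are co-**NP**-complete on network matrices. Every class between these two is co-**NP**-hard to recognize on network matrices.*

An integer matrix $M$ is *principally unimodular* if $\delta(M)=1$. Two totally unimodular matrices $A_1,A_2$ of the same size form a *Pfaffian pair* if $\det A_1[K]\det A_2[K]$ has the same value for all common column bases $K$ (Webb [17]; see also [11]). Pfaffian pairs generalize Pfaffian bipartite graphs, which can be recognized in polynomial time [13].

**Corollary 2.** *Principal unimodularity is co-**NP**-complete, even on P₀-matrices with $\Delta\le2$. Recognizing Pfaffian pairs is co-**NP**-complete.*

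*Proof.* A violating minor, or two violating bases, certify a no answer. Replace row $t_1$ of $B$ in (1) by $p_{t_1}+p_{s_1}-p_{s_2}$. The resulting matrix has $\Delta\le2$ by Lemma 1. The last case of (2) becomes $1+\chi_T(s_1)-\chi_T(s_2)$. Thus all principal minors lie in $\{0,1,2\}$, and by Thm. 1 the value 2 occurs exactly when the two paths exist.

For the second claim, take $A_1:=[I\ M]$ and $A_2:=[I\ I]$, with $M$ from Thm. 1. The common bases correspond to the sets $J$ with $\det M_{JJ}\ne0$, and the product of the two determinants is $\det M_{JJ}$. As $J=\emptyset$ gives 1, the pair is Pfaffian exactly when $M$ is a P₀-matrix. ∎

The splitting of $v$ into $v,v'$ also answers Tseng's question. For any square matrix $N$, let
$$\hat N:=\begin{bmatrix}N&-N\\I-N&N\end{bmatrix}.$$
For $u=(u^+,u^-)$, $x:=u^+-u^-$ and $y:=Nx$, we have $\hat Nu=(y,\,u^+-y)$. Suppose $u\circ\hat Nu\le0$. Then $y_i>0$ forces $u_i^+\le0\le u_i^-$, and $y_i<0$ forces the reverse, so $x\circ y\le0$. If $N$ is a P-matrix, the sign reversal criterion [3, §3.3] gives $x=y=0$. Then $u^+=u^-$ and $u^+\circ u^-\le0$, so $u=0$. Thus $\hat N$ is a P-matrix.

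If instead some $x$ has $0\ne x\circ Nx\le0$, then its positive and negative parts give $u\ge0$ with $0\ne u\circ\hat Nu\le0$. Hence, with $N$ the first matrix of [16, Thm. 1], the single matrix $\hat N$ serves for all parts of that theorem.

## 3. R₀-matrices

Here and in the next section we reduce from satisfiability.

SAT
*Instance:* Nonempty clauses $1,\dots,n$, where $n\ge2$, in Boolean variables $\xi_1,\dots,\xi_l$.
*Question:* Does some assignment satisfy all the clauses?

We adapt the forbidden pairs construction of Gabow, Maheshwari and Osterweil [8]. Take nodes $c_1,\dots,c_n$ and let $c_{n+1}:=c_1$. For each occurrence $\omega$ of a literal in clause $j$, add a directed path $P_\omega$ from $c_j$ to $c_{j+1}$ with new interior nodes. This path has one arc $e(\omega,\omega')$ for each occurrence $\omega'$ of the opposite literal, and one further arc $e(\omega)$.

Pair $e(\omega,\omega')$ with $e(\omega',\omega)$. Of these two, call the one on the path of the unnegated literal a *tree arc*. The tree arcs form a forest, because no $P_\omega$ consists entirely of them. Now add a node $r$ and the following arcs:

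- for each component of the forest, isolated nodes included, two parallel arcs from $r$ to a node of that component, paired with each other, one of them being a tree arc;
- for each $\omega$, a tree arc from $r$ to a new node, paired with $e(\omega)$.

The tree arcs now form a spanning tree. All arcs are paired, and each pair contains exactly one tree arc.

**Theorem 2.** *Consider an instance of* SAT. *Let $X$ and $Y$ be the incidence matrices of the tree arcs and of the other arcs above, with row $r$ deleted and with paired arcs in corresponding columns. For the network matrix $M:=X^{-1}(-Y)$, the following are equivalent:*

*(a) The instance is satisfiable.*

*(b) $M$ is not an R₀-matrix.*

*Proof.* Values $y$ on the tree arcs and $u$ on the other arcs form a circulation exactly when $Xy+Yu=0$, that is, $y=Mu$. So (b) says that some nonzero nonnegative circulation uses at most one arc of each pair. By flow decomposition, this holds exactly when some directed cycle uses at most one arc of each pair.

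No arc enters $r$, so the directed cycles are obtained by choosing one path $P_\omega$ for each clause. Such a cycle contains a pair exactly when two of the chosen literals are opposite. A choice without opposite literals exists exactly when (a) holds. ∎

**Corollary 3.** *Recognizing R₀-matrices is co-**NP**-complete on network matrices.*

## 4. Strictly semimonotone and column sufficient matrices

The remaining constructions share one device. Let a linearly ordered finite set be partitioned into classes, possibly empty. The *matrices of the partition* are the class-element incidence matrix $Q$ and the square 0/1 matrix $U$ with $U_{ef}=1$ exactly when $f\le e$ and $e,f$ are in the same class. Let $Q_K$ consist of the columns of $Q$ in $K$.

**Lemma 2.** *We have $U+U^T=I+Q^TQ$, and $\det U_{KK}=1$ for every $K$. For a class meeting $K$, its column in $U_{KK}^{-1}Q_K^T$ is the unit vector of its first element in $K$, and its row in $Q_KU_{KK}^{-1}$ is the unit vector of its last element in $K$. For other classes these vectors are zero.*

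*Proof.* The identity holds entrywise, and $U$ is unit lower triangular. The column of $U_{KK}$ at the first element, and its row at the last element, both equal the indicator of the class within $K$. ∎

Given an instance of SAT, we form a digraph with red and blue arcs, in the manner of Even, Itai and Shamir [6]. Its nodes are $c_0,\dots,c_n$, $d_0,\dots,d_l$, and the occurrences of literals.

- For each occurrence $\omega$ in clause $j$, there are red arcs $(c_{j-1},\omega)$ and $(\omega,c_j)$.
- For each $i$, there are two blue paths from $d_{i-1}$ to $d_i$. The interior nodes of one are the occurrences of $\xi_i$, and those of the other are the occurrences of $\neg\xi_i$.
- There are two *special* arcs: a red arc $(c_n,d_0)$ and a blue arc $(d_l,c_0)$.

The nonspecial arcs of either color contain no directed cycle. Interpret a blue path from $d_0$ to $d_l$ as listing the false literals. The instance is then satisfiable exactly when some such path is node-disjoint from some red path from $c_0$ to $c_n$.

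**Theorem 3.** *Consider an instance of* SAT, *and order the arcs of the above digraph arbitrarily. Let $Q,U$ be the matrices of the partition of the arcs by tails, and $Q'$ the incidence matrix of their partition by heads. Let $\varepsilon_e:=1$ for red arcs and $-1$ for blue arcs, and let $\tau_e:=-1$ for special arcs and $1$ for the others. With $S:=\operatorname{diag}(\varepsilon)$, put*
$$M:=S\big(U-\operatorname{diag}(\tau)\,Q'^TQ\big)S.$$
*Then $\Delta(M)\le4$, and the following are equivalent:*

*(a) The instance is satisfiable.*

*(b) $M$ is not strictly semimonotone.*

*Proof.* Put $p:=USu$ and $\pi:=QSu$. By Lemma 2, $\pi_v$ is the value of $p$ on the last arc leaving $v$. For an arc $e=(v,w)$, let $e^-$ be the preceding arc leaving $v$, with $p_{e^-}:=0$ if there is none. Then
$$u_e=\varepsilon_e(p_e-p_{e^-}),\qquad [Mu]_e=\varepsilon_e(p_e-\tau_e\pi_w).\tag{4}$$
As linear forms in $p$, these are all difference vectors, except for $[Mu]_e$ on the two special arcs. Lemma 1(b) with $k=2$ gives $\Delta(M)\le4$.

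(a) ⇒ (b). The two disjoint paths and the special arcs form a directed cycle. Let $u$ be its indicator. Then $\pi=1$ on the red path and $\pi=-1$ on the blue path. Every arc $e=(v,w)$ of the cycle has $p_e=\varepsilon_e=\tau_e\pi_w$, so $[Mu]_e=0$ whenever $u_e>0$.

(b) ⇒ (a). Let $0\ne u\ge0$ and $u\circ Mu\le0$. Suppose $p$ is positive on some arc leaving $v$, and let $e=(v,w)$ be the first such arc. By (4), $e$ is red and $u_e>0$, and hence $\tau_e\pi_w\ge p_e>0$. Likewise, if $p$ is negative on some arc leaving $v$, then some blue arc $e=(v,w)$ has $\tau_e\pi_w<0$. Since $p\ne0$, it follows that $\pi\ne0$.

Start at any node with $\pi_v>0$ and follow the red arcs just found. By acyclicity, we reach $c_n$ through nodes with $\pi>0$, and we conclude that $\pi_{d_0}<0$. Symmetrically, from any node with $\pi_v<0$, a blue path reaches $d_l$ through nodes with $\pi<0$, and $\pi_{c_0}>0$. So $\pi\ne0$ implies $\pi_{c_0}>0>\pi_{d_0}$. The red path from $c_0$ and the blue path from $d_0$ are disjoint, since $\pi$ has opposite signs on them. ∎

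We next show that, unless **P** = **NP**, there is no such reduction with network matrices. Let a network matrix $M$ be given by tree arcs $1,\dots,m$ and further arcs $(g_j,h_j)$, $j=1,\dots,m$. Let $T_i$ be the set of nodes on the tail side of tree arc $i$. Then
$$M_{ij}=\chi_{T_i}(g_j)-\chi_{T_i}(h_j).\tag{5}$$
For a node $r$, let $\Gamma_r$ be the digraph on $\{i:r\notin T_i\}$ with an arc $(j,i)$ whenever $h_j\in T_i$. Reversing all $2m$ arcs of the network leaves $M$ unchanged. Let $\Gamma'_r$ be defined in the same way for the reversed network.

**Theorem 4.** *Consider a network matrix $M$ with unit diagonal. The following are equivalent:*

*(a) For some node $r$, either $\Gamma_r$ or $\Gamma'_r$ has a directed cycle.*

*(b) $M$ is not strictly semimonotone.*

*Proof.* By (5), $g_i\in T_i$ and $h_i\notin T_i$ for all $i$.

(a) ⇒ (b). By symmetry, suppose $\Gamma_r$ has a cycle, and let $J$ be the node set of a shortest one. The sets $T_i$ that avoid $r$ are pairwise nested or disjoint. If $T_i\subset T_k$ for distinct $i,k\in J$, then the predecessor of $i$ on the cycle has an arc to $k$, which gives a shorter cycle. So the sets $T_i$, $i\in J$, are disjoint. Each of them therefore contains $g_j$ for exactly one $j\in J$, and $h_j$ for exactly one $j\in J$. By (5), $M_{JJ}\mathbf 1=0$, which gives (b).

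(b) ⇒ (a). Choose $J$ minimal such that $N:=M_{JJ}$ is not strictly semimonotone. Then $|J|\ge2$. The convex cone $\mathcal K:=\{w:Nw\le0\}$ contains some $u>0$, and by minimality it contains no nonzero boundary point of the nonnegative orthant. Considering the segment from $u$ to $w$, we see that each $w\in\mathcal K$ is either positive or a nonpositive multiple of $u$.

If $N$ were nonsingular, the columns of $-N^{-1}$ would lie in $\mathcal K$ and have entries $0,\pm1$. They would all equal $\pm\mathbf 1$, which is impossible. So $N$ is singular. Since $Nw=0$ implies $\pm w\in\mathcal K$, the kernel of $N$ is spanned by $u$. The same argument applies to $N^T$ and gives $z>0$ with $z^TN=0$.

Contract the tree arcs outside $J$. This leaves a network for $N$ with $|J|+1$ nodes. Up to scaling, $u$ is the only circulation on the arcs $(g_j,h_j)$, $j\in J$. Hence these arcs form a directed cycle, which misses exactly one node $\bar r$.

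The function $\varphi:=\sum_{i\in J}z_i\chi_{T_i}$ is constant on this cycle, by (5) and $z^TN=0$, and it drops by $z_i>0$ along tree arc $i$. So the tree arcs in $J$ either all enter $\bar r$ or all leave it. Reversing the network if necessary, assume they all enter it. The other nodes are then the contracted sets $T_i$, $i\in J$, and each $h_j$, $j\in J$, lies in one of them. For any node $r$ contracted into $\bar r$, every $j\in J$ thus has a successor in $J$ in $\Gamma_r$. This gives a cycle. ∎

A matrix with a nonpositive diagonal entry is not strictly semimonotone, so Thm. 4 decides the question for all network matrices.

**Corollary 4.** *Strict semimonotonicity is decidable in polynomial time on network matrices, and is co-**NP**-complete on integer matrices with $\Delta\le4$.*

For column sufficiency we return to 2-PATHS.

**Theorem 5.** *Consider a normal instance of* 2-PATHS. *Add the arcs $e_1:=(t_1,s_2)$ and $e_2:=(t_2,s_1)$, and order all arcs arbitrarily. Let $Q,U$ and $Q',U'$ be the matrices of the partitions of the arcs by tails and by heads. Let $D$ be diagonal, with entries $-1$ at $t_1,t_2$ and $1$ at the other nodes. Put*
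$$N:=\begin{bmatrix}U&-Q^TDQ'\\-I&U'\end{bmatrix},\qquad M:=\begin{bmatrix}N&0\\c^T&1\end{bmatrix},$$
*where $c^T(x,y):=x_{e_1}$. Then all principal minors of $M$ lie in $\{0,1,2,4\}$, $M^T$ is column sufficient, and the following are equivalent:*

*(a) The two disjoint paths exist.*

*(b) $M$ is not column sufficient.*

*Proof.* The principal minors of $M$ and $N$ take the same values. Let $J$ consist of an arc set $K$ in the first block of $N$ and an arc set $K'$ in the second. The Schur complement formula and the identity $\det(I-XY)=\det(I-YX)$ give
$$\det N_{JJ}=\det(I-D\Phi),\qquad \Phi:=\big(Q'_{K'}(U'_{K'K'})^{-1}\big)\,I_{K'K}\,\big(U_{KK}^{-1}Q_K^T\big).$$
By Lemma 2, $\Phi_{wv}=1$ if the last arc of $K'$ entering $w$ is the first arc of $K$ leaving $v$, and $\Phi_{wv}=0$ otherwise. So $\Phi$ has at most one 1 in each row and column, and
$$\det N_{JJ}=\prod_C\Big(1-\prod_{v\in C}D_{vv}\Big),$$
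where $C$ runs over the disjoint cycles of $\Phi$. Each factor is 0 or 2, and at most two factors equal 2. This proves the claim about minors.

For $u=(x,y)$, Lemma 2 also gives
$$2u^TNu=\|x-y\|_2^2+\|Qx-DQ'y\|_2^2.\tag{6}$$
If $(u,z)\circ M^T(u,z)\le0$, the last component gives $z=0$, and then (6) gives $u\circ N^Tu=0$. So $M^T$ is column sufficient.

By (6), $u\circ Nu\le0$ implies $u\circ Nu=0$, together with
$$x=y,\qquad Qx=DQ'x.\tag{7}$$
Under (7), we have $Nu=\big((I-U^T)x,\ (U'-I)x\big)$. Its two components at an arc $e$ are minus the sum of $x$ over the later arcs with the same tail, and the sum of $x$ over the earlier arcs with the same head. If several arcs in the support of $x$ share a tail, the next to last of them violates $u\circ Nu=0$. If several share a head, the second of them does. If neither happens, then $u\circ Nu=0$.

It follows that $u\circ Nu\le0$ holds exactly when $x=y$, the support of $x$ is a union of node-disjoint directed cycles, and along these cycles $x$ is multiplied by $D_{vv}$ at each node $v$.

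(a) ⇒ (b). Let $x=y$ equal 1 on $e_2$ and the first path, $-1$ on $e_1$ and the second path, and 0 elsewhere. Let $z:=1/2$. Then $u\circ Nu=0$ and $z(x_{e_1}+z)<0$.

(b) ⇒ (a). A violating vector $(u,z)$ has $u\circ Nu=0$ and $z(x_{e_1}+z)<0$, so $x_{e_1}\ne0$. The cycle of the support that contains $e_1$ has a sign change at $t_1$. It must have a second one, at $t_2$, so it contains $e_2$. Deleting $e_1$ and $e_2$ leaves the two paths. ∎

**Corollary 5.** *Column sufficiency and sufficiency are co-**NP**-complete on matrices with entries $0,\pm1$ and principal minors in $\{0,1,2,4\}$.*

## 5. P- and nondegenerate matrices

For these two classes, the totally unimodular case is elementary. Form the digraph of the nonzero off-diagonal entries of $M$. If the diagonal has no zero and $J$ is the node set of a shortest directed cycle, then $\det M_{JJ}=\pm1\pm1$, which must be 0. So a totally unimodular matrix is nondegenerate (a P-matrix) exactly when this digraph is acyclic and the diagonal entries are nonzero (positive).

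We now let the bound on the principal minors grow. Call $M$ *bordered triangular* if deleting its last row and column leaves a unit lower triangular matrix. Up to an overall sign, the matrices in Thms. 1 and 3 of [16] have this form. We reduce from partitioned subgraph isomorphism.

PART-SUBGRAPH
*Instance:* A graph $H$ on $\{1,\dots,h\}$ with $k$ edges and no isolated nodes; a graph $G$ whose $n$ nodes are partitioned into $V_1,\dots,V_h$.
*Question:* Are there $v_i\in V_i$ such that $v_iv_j$ is an edge of $G$ for every edge $ij$ of $H$?

Marx [10] proved that, under ETH, this problem cannot be solved in time $f(k)n^{o(k/\log k)}$ for any function $f$. After irrelevant edges are discarded, the edges of $G$ fall into $k$ classes, one for each edge of $H$.

**Theorem 6.** *Consider an instance of* PART-SUBGRAPH. *Let $U$ and $U'$ be the square matrices of the partitions of the nodes and of the edges of $G$, in any order, and let $Z$ be the edge-node incidence matrix of $G$. Put*
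$$M:=\begin{bmatrix}U&0&\mathbf 1\\-Z&U'&0\\0&\mathbf 1^T&2k\end{bmatrix}.$$
*Then $M$ is bordered triangular, its principal minors lie in $\{0,\dots,2k\}$, and the following are equivalent:*

*(a) The nodes $v_1,\dots,v_h$ exist.*

*(b) $M$ is degenerate.*

*(c) $M$ is not a P-matrix.*

*Proof.* Principal minors that omit the last index equal 1. Let $J$ consist of the last index, a node set $K$, and an edge set $K'$. Let $R$ contain the first node of $K$ in each class that meets $K$, and let $F$ contain the last edge of $K'$ in each class that meets $K'$. By Lemma 2,
$$\det M_{JJ}=2k-\mathbf 1^T(U'_{K'K'})^{-1}Z_{K'K}U_{KK}^{-1}\mathbf 1=2k-\sum_{e\in F}|e\cap R|.$$
This lies in $\{0,\dots,2k\}$, so (b) and (c) are equivalent. It vanishes exactly when $F$ consists of $k$ edges with all their ends in $R$, and then $R$ is a solution. Conversely, the nodes and edges of a solution give a zero minor. ∎

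**Corollary 6.** *Consider recognizing P-matrices, or nondegenerate matrices, given an integer $d$ and an $m\times m$ bordered triangular integer matrix $M$ of bit size $L$ with $\delta(M)\le d$. Both problems can be solved in time $m^{O(d)}L^{O(1)}$. Under ETH, neither can be solved in time $f(d)m^{o(d/\log d)}L^{O(1)}$ for any function $f$.*

*Proof.* The lower bound follows from Thm. 6, where $d=2k$ and both $m$ and $L$ are polynomial in $n$.

For the upper bound we use the standard tensor power construction for algebraic branching programs (compare the identity tests in [12]). Let $\mathbf e_i$ be the $i$th unit vector and put $E_i:=I-M\mathbf e_i\mathbf e_i^T$. For $J\subseteq\{1,\dots,m-1\}$, let $\mu(J)$ be the principal minor on $J\cup\{m\}$. All other principal minors equal 1.

Apply the matrices $E_i$, $i\in J$, in increasing order to the last column of $M$. This eliminates its entries in $J$ by means of the columns in $J$, and so leaves $\mu(J)$ as its last entry. Therefore, for $j\ge1$,
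$$\sum_J\mu(J)^j=(\mathbf e_m^{\otimes j})^T\big(I+E_{m-1}^{\otimes j}\big)\cdots\big(I+E_1^{\otimes j}\big)(M\mathbf e_m)^{\otimes j},$$
which can be evaluated in time $m^{O(j)}L^{O(1)}$. The sums for $j=1,\dots,2d$ and the total count $2^{m-1}$ determine, through a Vandermonde system, how many sets $J$ have each of the values $-d,\dots,d$. This decides both problems. ∎

## 6. Further questions

The lower bound in Cor. 6 holds for general matrices, but the algorithm needs the bordered triangular form. Can P-matrices be recognized in polynomial time among all integer matrices with $\delta\le d$, for each fixed $d$? We have also not settled strict semimonotonicity or column sufficiency on general totally unimodular matrices, nor whether the constant 4 in Cors. 4 and 5 can be lowered. Finally, Cor. 2 does not cover principal unimodularity of symmetric or skew-symmetric matrices, the cases surveyed in [5].

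## References

1. Chaiken, S. (1982): A combinatorial proof of the all minors matrix tree theorem. SIAM J. Algebraic Discrete Methods **3**, 319–329
2. Chandrasekaran, R., Kabadi, S.N., Murty, K.G. (1982): Some NP-complete problems in linear programming. Oper. Res. Lett. **1**, 101–104
3. Cottle, R.W., Pang, J.-S., Stone, R.E. (1992): The Linear Complementarity Problem. Academic Press
4. Coxson, G.E. (1994): The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178
5. Cunningham, W.H., Geelen, J.F. (1998): Integral solutions of linear complementarity problems. Math. Oper. Res. **23**, 61–68
6. Even, S., Itai, A., Shamir, A. (1976): On the complexity of timetable and multicommodity flow problems. SIAM J. Comput. **5**, 691–703
7. Fortune, S., Hopcroft, J., Wyllie, J. (1980): The directed subgraph homeomorphism problem. Theoret. Comput. Sci. **10**, 111–121
8. Gabow, H.N., Maheshwari, S.N., Osterweil, L.J. (1976): On two problems in the generation of program test paths. IEEE Trans. Software Eng. **SE-2**, 227–231
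9. Ma, H., Végh, L.A., Vladu, A. (2026): Newton steps are faster for linear complementarity problems. arXiv:2611.07815
10. Marx, D. (2010): Can you beat treewidth? Theory Comput. **6**, 85–112
11. Matoya, K., Oki, T. (2020): Pfaffian pairs and parities: counting on linear matroid intersection and parity problems. arXiv:1912.00620
12. Raz, R., Shpilka, A. (2005): Deterministic polynomial identity testing in non-commutative models. Comput. Complexity **14**, 1–19
13. Robertson, N., Seymour, P.D., Thomas, R. (1999): Permanents, Pfaffian orientations, and even directed circuits. Ann. of Math. **150**, 929–975
14. Schrijver, A. (1986): Theory of Linear and Integer Programming. Wiley
15. Sumita, H., Kakimura, N., Makino, K. (2014): Total dual integrality of the linear complementarity problem. Technical Report METR 2014-25, University of Tokyo
16. Tseng, P. (2000): Co-NP-completeness of some matrix classification problems. Math. Program. **88**, 183–192
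17. Webb, K.P. (2004): Counting Bases. Ph.D. thesis, University of Waterloo
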